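# A SHORT PROOF OF MHASKAR'S THEOREM ON OPTIMAL APPROXIMATION BY NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Mhaskar's theorem that one hidden layer of $n$ neurons, with a suitable smooth activation function, approximates functions of $s$ variables having $r$ derivatives in $L^p$ to the order $n^{-r/s}$. We obtain the full statement: $1\le p\le\infty$ is arbitrary, the weights and the threshold do not depend on the target function, and the coefficients are continuous linear functionals. The proof rests on one integral formula, which averages Taylor polynomials whose centers have been reflected into the cube. It uses no extension theorem, no Fourier series, and no quoted result of approximation theory.

**1. Introduction.** Networks with one hidden layer can approximate every continuous function on a cube, under mild conditions on the activation function ([4, 10]). The quantitative question is how many neurons a given accuracy requires. For Sobolev classes and smooth activation functions, the basic result is due to Mhaskar [12, Theorem 2.1]. He obtained the order $n^{-r/s}$ with $n$ neurons chosen before the target function is known. By [5], no method whose parameters depend continuously on the target function achieves a better order.

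Mhaskar approximates the target function by a polynomial, and then, following an idea in [10], approximates the polynomial by finite differences of the activation function. Most of the difficulty is in the first stage. There he uses Stein's extension theorem, a smooth cutoff, a cosine substitution with a comparison of Sobolev norms, and the approximation theorem for multivariate de la Vallée Poussin means. A bound on Fourier coefficients links the two stages.

The shortest later proof that we know is that of Pinkus [14, Theorem 6.8], which gives the order of approximation on a ball for univariate activation functions. It decomposes polynomials into ridge polynomials, and it quotes the whole first stage as the multivariate Jackson theorem. The outline in [15] also takes that stage as known. Geuchen and Voigtlaender [7] prove a complex analogue in the uniform norm, again through Fourier analysis. The recent constructions in [2, 11] concern particular classes of activation functions and Sobolev spaces based on $L^2$.

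In this paper we keep Mhaskar's two stages, but replace the entire first stage by one explicit integral and one pointwise inequality. The second stage then needs only the mean value theorem, with no ridge decomposition and no estimate on the growth of coefficients. Beyond calculus, we use only the inequalities of Hölder and Minkowski and the density of smooth functions in Sobolev spaces. Section 2 contains the statements and explains the idea. Section 3 contains the complete proofs.

**2. Main Results.** Let $r,s\ge1$ be integers, $Q:=[-1,1]^s$, and $aQ:=[-a,a]^s$ for $a>0$. We write $\|\mathbf x\|$ for the Euclidean norm, $\mathbf e_j$ for the coordinate vectors, and $\|\cdot\|_p$ for the norm of $L^p(Q)$. Multi-integers are nonnegative, and $|\mathbf k|$, $\mathbf k!$, $\binom{\mathbf k}{\mathbf j}$, $\mathbf x^{\mathbf k}$, $D^{\mathbf k}$ have their usual meanings. The Sobolev class $W^p_{r,s}$ consists of the functions on $Q$ whose weak derivatives of order at most $r$ are in $L^p(Q)$, with

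$$\|f\|_{W^p_{r,s}}:=\sum_{|\mathbf k|\le r}\|D^{\mathbf k}f\|_p. \tag{2.1}$$

The norm in [12] includes further mixed derivatives, and for $p=\infty$ the derivatives there are assumed continuous. Our estimates therefore hold under those conventions as well. By Hölder's inequality, $\|f\|_{W^1_{r,s}}\le2^s\|f\|_{W^p_{r,s}}$.

The letter $c$ stands for positive constants, not always the same, that depend only on $r$ and $s$.

**THEOREM 2.1** (Mhaskar [12]). *Let $1\le d\le s$, $r\ge1$, $n\ge1$ be integers and $1\le p\le\infty$. Suppose that $\phi:\mathbf R^d\to\mathbf R$ is infinitely differentiable near a point $\mathbf b$, and that*

$$D^{\mathbf k}\phi(\mathbf b)\ne0\qquad\text{for every multi-integer }\mathbf k. \tag{2.2}$$

*Then there are $d\times s$ matrices $A_1,\dots,A_n$ and continuous linear functionals $a_1,\dots,a_n$ on $W^p_{r,s}$ such that*

$$\Big\|f-\sum_{j=1}^na_j(f)\,\phi(A_j(\cdot)+\mathbf b)\Big\|_p\le cn^{-r/s}\|f\|_{W^p_{r,s}},\qquad f\in W^p_{r,s}. \tag{2.3}$$

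*In particular, the worst case error of networks with $n$ neurons on the unit ball of $W^p_{r,s}$ is at most $cn^{-r/s}$.*

In our construction the same matrices and functionals serve for every $p$. The first stage is the following form of Jackson's theorem. Estimates of this kind are classical, and our contribution is the proof.

**PROPOSITION 2.2.** *Let $q:=2(r+s)$ and let $m\ge1$ be odd. There are continuous linear functionals $\lambda_{\mathbf k}$ on $W^1_{r,s}$ such that $P_m(f,\mathbf x):=\sum_{|\mathbf k|<qm}\lambda_{\mathbf k}(f)\mathbf x^{\mathbf k}$ satisfies*

$$\|f-P_m(f)\|_p\le cm^{-r}\|f\|_{W^p_{r,s}},\qquad f\in W^p_{r,s},\quad1\le p\le\infty. \tag{2.4}$$

One would like to obtain $P_m(f)$ by convolving $f$ with a positive polynomial kernel of width $1/m$. There are two obstacles. Such a convolution cannot take advantage of more than two derivatives, and near the boundary it asks for values of $f$ outside $Q$. Reflecting $f$ in the faces of $Q$ supplies those values, but creates creases.

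We remove both obstacles by averaging Taylor polynomials of $f$ and reflecting only their *centers*. A Taylor polynomial approximates $f(\mathbf x)$ well whenever its center is near $\mathbf x$, and reflection into $Q$ never moves a point away from $\mathbf x\in Q$. No reflected function has to be smooth, so nothing needs to be matched across the boundary.

The ingredients have well known precedents. Our kernel is an algebraic version of Jackson's [8]; see [3] for convolution with positive algebraic kernels and [13] for several variables. Averaged Taylor polynomials go back to Sobolev (see [6]), and Kirov [9] inserted Taylor polynomials into the Bernstein operator to raise its order. Assigning to an exterior point the Taylor polynomial at a nearby point of the set is an idea of Whitney [16]. We have not seen their combination in formula (3.3) below elsewhere.

**3. Proofs.** We use two standard facts. The first is Minkowski's integral inequality, $\|\int H(\mathbf u,\cdot)\,d\mathbf u\|_p\le\int\|H(\mathbf u,\cdot)\|_p\,d\mathbf u$. The second is that, for $p<\infty$, functions smooth in a neighborhood of $Q$ are dense in $W^p_{r,s}$ ([1, Chapter 3]; on a cube one simply dilates and mollifies).

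We begin with the kernel.

**LEMMA 3.1.** *Let $q=2(r+s)$ and let $m\ge1$ be odd. There is a polynomial $K\ge0$ on $\mathbf R^s$, of total degree at most $q(m-1)$, such that*

$$\int_{4Q}K(\mathbf u)\,d\mathbf u=1,\qquad\int_{4Q}\|\mathbf u\|^rK(\mathbf u)\,d\mathbf u\le cm^{-r}. \tag{3.1}$$

*Proof.* Since $m$ is odd, the identity $S(\sin\theta)=\sin(m\theta)/(m\sin\theta)$ defines an even polynomial $S$ of degree $m-1$. From $|\sin m\theta|\le m|\sin\theta|$, and from $2\theta/\pi\le\sin\theta\le\theta$ on $[0,\pi/2]$, we get

$$|S(t)|\le\min\{1,1/(mt)\}\quad(0<t\le1),\qquad S(t)\ge2/\pi\quad(0\le t\le1/m).$$

Put $R:=4\sqrt s$ and $K_0(\mathbf u):=S(\|\mathbf u\|/R)^q$. This is a nonnegative polynomial because $S$ and $q$ are even. It is at least $(2/\pi)^q$ on $(4/m)Q$, so $\int_{4Q}K_0\ge cm^{-s}$. The substitution $\mathbf v=m\mathbf u$ gives

$$\int_{4Q}\|\mathbf u\|^rK_0(\mathbf u)\,d\mathbf u\le m^{-r-s}\int_{\mathbf R^s}\|\mathbf v\|^r\min\{1,R/\|\mathbf v\|\}^q\,d\mathbf v,$$

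and the last integral is finite because $q>r+s$. Take $K:=K_0/\int_{4Q}K_0$. ■

*Proof of Proposition 2.2.* Fold $[-3,3]$ onto $[-1,1]$ by

$$\rho(t):=\begin{cases}-2-t,&-3\le t\le-1,\\ t,&-1\le t\le1,\\ 2-t,&1\le t\le3,\end{cases}$$

and apply $\rho$ to vectors coordinatewise. Then $3Q$ is a union of $3^s$ cubes, each mapped isometrically onto $Q$ by $\rho$. Let

$$T(\mathbf y,\mathbf x):=\sum_{|\mathbf k|<r}\frac{D^{\mathbf k}f(\mathbf y)}{\mathbf k!}(\mathbf x-\mathbf y)^{\mathbf k} \tag{3.2}$$

be the Taylor polynomial of $f$ with center $\mathbf y\in Q$, and define

$$P_m(f,\mathbf x):=\int_{3Q}K(\mathbf z-\mathbf x)\,T(\rho(\mathbf z),\mathbf x)\,d\mathbf z. \tag{3.3}$$

This is a polynomial in $\mathbf x$ of total degree at most $q(m-1)+r-1<qm$. Each coefficient $\lambda_{\mathbf k}(f)$ is a finite sum of integrals of the functions $(D^{\mathbf j}f)\circ\rho$, $|\mathbf j|<r$, against fixed bounded functions. Hence $\lambda_{\mathbf k}$ is linear and continuous on $W^1_{r,s}$.

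To prove (2.4), suppose first that $f$ is smooth. For $\mathbf x\in Q$, put $F(\mathbf u,\mathbf x):=T(\rho(\mathbf x+\mathbf u),\mathbf x)$ if $\mathbf x+\mathbf u\in3Q$, and $F(\mathbf u,\mathbf x):=0$ otherwise. Since $3Q-\mathbf x\subseteq4Q$ and $\int_{4Q}K=1$,

$$P_m(f,\mathbf x)-f(\mathbf x)=\int_{4Q}K(\mathbf u)\big(F(\mathbf u,\mathbf x)-f(\mathbf x)\big)\,d\mathbf u. \tag{3.4}$$

Let $G:=\sum_{|\mathbf k|=r}|D^{\mathbf k}f|\circ\rho$ on $3Q$, and $G:=0$ elsewhere. We claim that

$$|F(\mathbf u,\mathbf x)-f(\mathbf x)|\le\|\mathbf u\|^r\Big(|f(\mathbf x)|+s\int_0^1G(\mathbf x+t\mathbf u)\,dt\Big). \tag{3.5}$$

If $\mathbf x+\mathbf u\notin3Q$, this holds because $F(\mathbf u,\mathbf x)=0$ and $\|\mathbf u\|>1$. Otherwise, move the center along the polygonal path $\mathbf y(t):=\rho(\mathbf x+t\mathbf u)$, $0\le t\le1$. This path lies in $Q$, starts at $\mathbf x$ and has speed $\|\mathbf u\|$, so $\|\mathbf x-\mathbf y(t)\|\le\|\mathbf u\|$. When (3.2) is differentiated with respect to the center, the sum telescopes:

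$$\frac{\partial T}{\partial y_j}(\mathbf y,\mathbf x)=\sum_{|\mathbf k|=r-1}\frac{D^{\mathbf k+\mathbf e_j}f(\mathbf y)}{\mathbf k!}(\mathbf x-\mathbf y)^{\mathbf k}.$$

Therefore $|\frac d{dt}T(\mathbf y(t),\mathbf x)|\le s\|\mathbf u\|^rG(\mathbf x+t\mathbf u)$ for all but finitely many $t$. Since $T(\mathbf y(0),\mathbf x)=f(\mathbf x)$ and $T(\mathbf y(1),\mathbf x)=F(\mathbf u,\mathbf x)$, integration in $t$ gives (3.5).

Every translate of $G$ has $L^p(Q)$ norm at most $\|G\|_{L^p(\mathbf R^s)}\le3^s\|f\|_{W^p_{r,s}}$. Thus (3.4), (3.5), Minkowski's inequality and (3.1) yield

$$\|P_m(f)-f\|_p\le(1+s3^s)\|f\|_{W^p_{r,s}}\int_{4Q}\|\mathbf u\|^rK(\mathbf u)\,d\mathbf u\le cm^{-r}\|f\|_{W^p_{r,s}}.$$

For $p<\infty$, this extends to all of $W^p_{r,s}$ by density and the continuity of the $\lambda_{\mathbf k}$. For $f\in W^\infty_{r,s}$ we let $p\to\infty$, noting that neither $P_m$ nor $c$ depends on $p$. ■

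It remains to pass from monomials to neurons. The next lemma is the finite difference device of [10, 12], in the qualitative form that we need. Put $\sigma(t):=\phi(\mathbf b+t\mathbf e_1)$. This function is smooth near $0$, and by (2.2), $\sigma^{(l)}(0)\ne0$ for all $l\ge0$.

**LEMMA 3.2.** *For every multi-integer $\mathbf k\in\mathbf Z^s$, the functions*

$$M_{\mathbf k,h}(\mathbf x):=\frac1{h^{|\mathbf k|}\sigma^{(|\mathbf k|)}(0)}\sum_{0\le\mathbf j\le\mathbf k}(-1)^{|\mathbf k-\mathbf j|}\binom{\mathbf k}{\mathbf j}\sigma(h\,\mathbf j\cdot\mathbf x) \tag{3.6}$$

*converge to $\mathbf x^{\mathbf k}$ uniformly on $Q$ as $h\to0+$.*

*Proof.* With $\Delta_ag(t):=g(t+a)-g(t)$, the sum in (3.6) is $\Delta_{hx_1}^{k_1}\cdots\Delta_{hx_s}^{k_s}\sigma(0)$. For small $h$, apply the mean value theorem once for each difference. This shows that the sum equals $h^{|\mathbf k|}\mathbf x^{\mathbf k}\sigma^{(|\mathbf k|)}(\xi)$ for some $\xi$ with $|\xi|\le h|\mathbf k|$. The lemma follows from the continuity of $\sigma^{(|\mathbf k|)}$ at $0$. ■

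*Proof of Theorem 2.1.* If $n<q^s$, take all $A_j$ and $a_j$ to be zero; then (2.3) holds with $c=q^r$. Otherwise, let $m$ be the largest odd integer with $qm\le n^{1/s}$, so that $n^{1/s}<q(m+2)\le3qm$.

The functionals in Proposition 2.2 are continuous and finite in number. Hence there is $L=L(m,r,s)>0$ such that $\sum_{|\mathbf k|<qm}|\lambda_{\mathbf k}(f)|\le L\|f\|_{W^p_{r,s}}$ for all $p$ and $f$. As in [7, Theorem 3.1], the size of such a bound is immaterial. By Lemma 3.2, we may fix $h>0$ so that $|M_{\mathbf k,h}(\mathbf x)-\mathbf x^{\mathbf k}|\le m^{-r}/L$ on $Q$ whenever $|\mathbf k|<qm$. Define

$$\mathcal N(f):=\sum_{|\mathbf k|<qm}\lambda_{\mathbf k}(f)\,M_{\mathbf k,h}. \tag{3.7}$$

Then $\|P_m(f)-\mathcal N(f)\|_\infty\le m^{-r}\|f\|_{W^p_{r,s}}$, and (2.4) gives

$$\|f-\mathcal N(f)\|_p\le cm^{-r}\|f\|_{W^p_{r,s}}\le cn^{-r/s}\|f\|_{W^p_{r,s}}.$$

By (3.6), $\mathcal N(f)$ is a linear combination of the functions

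$$\sigma(h\,\mathbf j\cdot\mathbf x)=\phi(A_{\mathbf j}\mathbf x+\mathbf b),\qquad|\mathbf j|<qm,$$

where $A_{\mathbf j}$ is the $d\times s$ matrix with first row $h\mathbf j$ and all other rows zero. These matrices do not depend on $f$, and there are at most $(qm)^s\le n$ of them. The coefficients are fixed linear combinations of the $\lambda_{\mathbf k}(f)$, so they are continuous linear functionals on $W^p_{r,s}$. Adding zero terms to make exactly $n$ completes the proof. ■

*Remark.* The proof in [12] also notes that its functionals are continuous on $L^p$, although the theorem does not assert this. Ours can be given the same property. Take a smooth probability density $\psi$ supported in the interior of $Q$. For $0<\epsilon\le1/2$, put

$$U_\epsilon f(\mathbf x):=\int_Qf((1-\epsilon)\mathbf x+\epsilon\mathbf v)\,\psi(\mathbf v)\,d\mathbf v.$$

This mollifier maps $L^1(Q)$ continuously into $W^\infty_{r,s}$. Differentiation in $\mathbf x$ and in $\epsilon$, followed by Minkowski's inequality, gives respectively $\|U_\epsilon f\|_{W^p_{r,s}}\le2^s\|f\|_{W^p_{r,s}}$ and $\|f-U_\epsilon f\|_p\le2^{s+1}\epsilon\|f\|_{W^p_{r,s}}$. With $\epsilon=n^{-r/s}/2$, the functionals $a_j\circ U_\epsilon$ therefore satisfy (2.3) and are continuous on every $L^p(Q)$.

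**4. Conclusions.** We have proved Mhaskar's theorem in its full form, including the polynomial approximation estimate on which it depends. The network is given by (3.3), (3.6) and (3.7): average the Taylor polynomials of the target function against a polynomial kernel, and replace each monomial by a finite difference of the activation function. Because only the centers of the Taylor polynomials are reflected, the single inequality (3.5) covers the boundary, every dimension, every order of smoothness and every $p$. As in the original construction, the weights are small and the coefficients may be very large, so we make no claim of numerical stability.
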